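# The Complexity of Policy Iteration with Uncorrected Returns

Claude

*Autonomous unpublished manuscript*

## Abstract

Policy iteration seeks a stationary policy that is greedy with respect to its own action values. When truncated returns are left uncorrected, as in Uncorrected LSTD(λ), those values need not satisfy a Bellman equation. We locate, up to a universal constant factor, the accuracy at which finding such a policy in a finite Markov decision process turns from easy to hard. The return may be any fixed, continuous, nondecreasing function of a sequence of rewards from a finite set. We define its *defect* $D$, which vanishes exactly when the return satisfies a Bellman equation. For $\varepsilon>12D$, policy iteration with a switching margin finds, in polynomial time, a policy that is within $\varepsilon$ of greedy at every state. For $0<\varepsilon\le D/5000$, finding one is PPAD-complete. For a summable discount function, $D$ is within constant factors of its $\ell_1$ distance from the geometric ones. For tabular Uncorrected LSTD(λ) with $\lambda>0$, in the limit of many stationary trajectories of length $T$, the defect has order $1/T^2$. If episodes instead start from a fixed distribution and a sufficiently long time limit is treated as termination, the problem is PPAD-hard for every λ, at an accuracy independent of the time limit.

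## 1 Introduction

Much of reinforcement learning alternates between evaluating a policy and making it greedier. The alternation comes to rest at a policy that is greedy with respect to its own action values, which we call *stable*. With the discounted return, the Bellman equation implies that each greedy step is an improvement, so a stable policy is easy to find.

Observed trajectories are finite, however, and their missing tails can be handled in two ways. Boyan's LSTD(λ) corrects the truncated return with the estimated value of the last state (Boyan 2002). Uncorrected LSTD(λ) omits the correction, and Mixed LSTD(λ) applies a part of it (Osogami 2020). Osogami shows that the omission can trade a small bias for lower variance, and proposes the use of these methods within policy iteration as future work.

In control, the omission has a further consequence. Consider the two-step return $r_1+\gamma r_2$. It is indifferent between a reward of $\gamma$ now and a reward of $1$ at the next step. Seen from one step earlier, the first option is worth $\gamma^2$ and the second is worth nothing. A change that a state regards as a slight improvement can thus harm its predecessor.

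We define the *defect* $D$ of a return as the largest disagreement of this kind, and we show that it determines the complexity of finding a stable policy. Our main result, Theorem 1, covers every continuous nondecreasing return over a finite set of rewards. If policy iteration makes only those changes that gain at least $\varepsilon\ge 12D$, it stops after a number of iterations that is linear in the number of states. If $D>0$, finding a stationary policy that is within $D/5000$ of greedy at every state is PPAD-complete, and hence as hard as finding a Nash equilibrium. Neither constant depends on the horizon.

Unless PPAD can be solved in polynomial time, it follows that the returns with a Bellman equation are the only ones for which every accuracy is tractable. Among summable discount functions, these are the geometric ones.

We then apply the analysis to the three LSTD(λ)s with tabular features, and to time limits that are treated as termination. Finally, without any complexity assumption, we give examples on which standard policy updates never become stable, whatever their step sizes.

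### 1.1 Related work

Strotz (1955) showed that geometric discounting is the only time-consistent discount function of the delay. Epstein (1983) characterized the expected utilities that satisfy the recursion that we call a Bellman equation. In this literature, a stable policy is a stationary equilibrium among the successive selves of one agent (Phelps and Pollak 1968). Randomized equilibria are known to exist (Jaśkiewicz and Nowak 2021; Bayraktar et al. 2023). Eshwar et al. (2024) give a learning algorithm for quasi-hyperbolic discounting whose limit, if there is one, is an equilibrium. Theorem 1 is a computational and quantitative counterpart of the classical characterizations.

The closest hardness results concern stationary equilibria of general-sum stochastic games (Daskalakis, Golowich, and Zhang 2023; Jin, Muthukumar, and Sidford 2023). Those reductions assign different rewards to different players. We have one sequence of rewards and one prescribed return, which may be arbitrarily close to the discounted return. Gan et al. (2023) prove hardness for time-dependent equilibria when the discount factor varies with time. We are not aware of earlier hardness results for stationary stable policies under a fixed return.

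Our reduction starts from Pure-Circuit (Deligkas et al. 2022) and passes through a variant of the threshold games of Papadimitriou and Peng (2021). The idea that large gains must increase a nearby potential is familiar from near-potential games (Candogan, Ozdaglar, and Parrilo 2013). What is needed here is to construct such a potential from the defect alone.

Pardo et al. (2018) observe that treating time limits as termination can destabilize learning. Truncated multi-step operators that retain the bootstrap (e.g., Ok et al. 2026) are outside the scope of our hardness results.

## 2 Settings

Fix a finite set of rewards $\mathcal R\subset[0,1]$ that contains $0$ and $1$. A *stream* $\sigma=(r_1,r_2,\ldots)$ is an infinite sequence of rewards, and a *word* $u$ is a finite one. We write $u\sigma$ for concatenation, $\emptyset$ for the empty word, and $\mathbf 0,\mathbf 1$ for the constant streams.

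A *return* is a nonconstant real function $G$ of streams that is nondecreasing in each reward and continuous. Continuity means that $\omega(N)\to0$, where $\omega(N)$ is the supremum of $|G(\sigma)-G(\sigma')|$ over streams that share their first $N$ rewards. Let $\|G\|\equiv G(\mathbf 1)-G(\mathbf 0)$.

A Markov decision process (MDP) has a finite set of states $\mathcal S$ and finitely many actions at each state. Each action specifies a rational distribution of the reward and the next state. Policies are stationary and may be randomized. A policy is *fully mixed* if it gives every action positive probability. The action value is

$$Q^\pi(s,a)\equiv\mathbb E^\pi[G(r_1,r_2,\ldots)\mid s_0=s,\ a_0=a].$$

A policy is *$\varepsilon$-stable* if

$$\max_a Q^\pi(s,a)-\sum_a\pi(a|s)\,Q^\pi(s,a)\le\varepsilon\quad\text{for every }s\in\mathcal S.\tag{1}$$

The problem Stable$(G,\varepsilon)$ is to find an $\varepsilon$-stable policy of a given MDP. Both $G$ and $\varepsilon$ are fixed, so an algorithm may contain a finite rational table that approximates $G$.

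The *defect* of $G$ is

$$D\equiv\max\Big\{\mathbb E_{\mu_1}[G(u\sigma)]-\mathbb E_{\mu_0}[G(u\sigma)]\ :\ \mathbb E_{\mu_1}[G(\sigma)]=\mathbb E_{\mu_0}[G(\sigma)]\Big\},\tag{2}$$

where $u$ ranges over words and $\mu_0,\mu_1$ over distributions of $\sigma$. The maximum is attained, because the admissible pairs form a weakly compact set and words of length $N$ contribute at most $\omega(N)$.

For each word $u$, choose $\alpha_u$ and $\beta_u$ so that $G(u\sigma)=\alpha_u+\beta_uG(\sigma)$ at $\sigma=\mathbf 0$ and $\sigma=\mathbf 1$. Every stream has the same return as some mixture of $\mathbf 0$ and $\mathbf 1$. Applying (2) to this pair, in both orders, gives

$$|G(u\sigma)-\alpha_u-\beta_uG(\sigma)|\le D\quad\text{for all }u,\sigma.\tag{3}$$

Hence $D=0$ implies the *Bellman equation* $G(r\sigma)=\alpha_r+\beta_rG(\sigma)$ for all $r\in\mathcal R$. Conversely, a Bellman equation makes every $G(u\,\cdot)$ an affine function of $G$, so that $D=0$.

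## 3 Policy iteration without a Bellman equation

We begin with the algorithm, which differs from ordinary policy iteration in that it declines small gains.

> **Algorithm 1: Policy iteration with margin $\varepsilon$.**
> Start with any policy $\pi$. While $\pi$ is not $\varepsilon$-stable:
> 1. Choose a nonempty set of states that violate (1).
> 2. At each chosen state, choose $\pi'(\cdot|s)$ with $\sum_a(\pi'(a|s)-\pi(a|s))\,Q^\pi(s,a)\ge\varepsilon$.
> 3. Let $\pi'=\pi$ at the other states, and set $\pi\leftarrow\pi'$.

Step 2 can use a greedy action. It can also keep the policy fully mixed, because the violation of (1) is strict.

**Theorem 1.** *Let $G$ be a return with defect $D$, and let $\varepsilon>0$.*

*(a) If $\varepsilon\ge12D$, Algorithm 1 stops after at most $3|\mathcal S|\,\|G\|/(2\varepsilon)$ iterations. If $\varepsilon>12D$, Stable$(G,\varepsilon)$ can be solved in polynomial time.*

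*(b) If $\varepsilon\le D/5000$, Stable$(G,\varepsilon)$ is PPAD-complete. It remains PPAD-hard for MDPs that have at most two actions per state and are irreducible under every fully mixed policy.*

Part (b) extends to two common relaxations. With two actions, a policy that is the softmax of its own values at temperature $\varepsilon$ is $\varepsilon$-stable, so such a policy is also hard to find. Also, if the left side of (1) has average at most $\varepsilon/|\mathcal S|$ over the states, then (1) holds. An algorithm for the averaged criterion that is polynomial in the size of the MDP and the inverse accuracy would thus solve PPAD whenever $D>0$.

We prove (a) in Section 3.1 and (b) in Sections 3.2–3.3. The remaining subsections give applications.

### 3.1 Convergence with a margin

A direct use of (3) would lose $D$ at every step. We instead apply it once per block of rewards, where a block ends when the weight of the future has been halved. This gives a nearby return that satisfies an exact Bellman equation with a finite memory.

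*Proof of Theorem 1(a).* Rescale $G$, $D$, and $\varepsilon$ so that $G(\mathbf 0)=0$ and $G(\mathbf 1)=1$. Then

$$[\alpha_u,\alpha_u+\beta_u]=[G(u\mathbf 0),G(u\mathbf 1)]\subseteq[0,1].$$

By monotonicity, these intervals are nested as $u$ is extended. Call $v$ *open* if $\beta_v>1/2$. The empty word is open, prefixes of open words are open, and continuity implies that there are finitely many open words. A *block* is a word $vr$, with $r\in\mathcal R$, such that $v$ is open and $vr$ is not. Every stream begins with exactly one block.

Define $G'$ by

$$G'(u\sigma)=\alpha_u+\beta_uG'(\sigma)\quad\text{for every block }u.\tag{4}$$

The right side is a contraction with factor $1/2$ on measurable functions with values in $[0,1]$, so it has a unique fixed point among them. By (3), $\sup|G'-G|\le D+\frac12\sup|G'-G|$. Using (3) once more, we obtain

$$|G'(\sigma)-G(\sigma)|\le2D,\qquad |G'(v\sigma)-\alpha_v-\beta_vG(\sigma)|\le3D.\tag{5}$$

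For open $v$, let $U^\pi(s,v)\equiv\mathbb E^\pi[G'(v\sigma)\mid s_0=s]\in[0,1]$. By (4) and the Markov property, $U^\pi$ is a fixed point of

$$(\mathcal B_\pi U)(s,v)\equiv\mathbb E^\pi\left[\left.\begin{cases}U(s_1,vr_1)&\text{if }vr_1\text{ is open}\\ \alpha_{vr_1}+\beta_{vr_1}U(s_1,\emptyset)&\text{otherwise}\end{cases}\ \right|\ s_0=s\right].$$

This operator is monotone. If $L$ is the largest length of a block, any $L$ steps complete a block, so $\mathcal B_\pi^L$ contracts the maximum norm by a factor of $1/2$. The iterates of $\mathcal B_\pi$ thus converge to $U^\pi$ from any starting point.

Consider an iteration from $\pi$ to $\pi'$. The value $(\mathcal B_{\pi'}U^\pi)(s,v)$ is the expectation of $G'(v\sigma)$ when the first action follows $\pi'$ and all later actions follow $\pi$. It equals $U^\pi(s,v)$ at an unchanged state. At a changed state, using $\pi'$ for the first action raises the expectation of $G$ by at least $\varepsilon$. Hence (5) gives

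$$(\mathcal B_{\pi'}U^\pi-U^\pi)(s,v)\ge\varepsilon/2-6D\ge0$$

for every open $v$, and

$$(\mathcal B_{\pi'}U^\pi-U^\pi)(s,\emptyset)\ge\varepsilon-4D\ge2\varepsilon/3.$$

Iterating the monotone operator gives $U^{\pi'}\ge\mathcal B_{\pi'}U^\pi\ge U^\pi$. Thus $U^\pi(s,\emptyset)$ never decreases, and it grows by at least $2\varepsilon/3$ whenever $s$ is changed. Each state is therefore changed at most $3/(2\varepsilon)$ times.

For the running time, choose a rational $\varepsilon'$ and $\zeta>0$ with $12D<\varepsilon'-2\zeta$ and $\varepsilon'+2\zeta\le\varepsilon$. Choose a rational-valued $\tilde G$ that is within $\zeta$ of $G$ and depends only on the first $N$ rewards. Its action values are computable in polynomial time, because the probability of each of the $|\mathcal R|^N$ words is given by a product of $N$ matrices.

Run Algorithm 1 with these values, margin $\varepsilon'$, and deterministic policies. Every change has a true gain of at least $\varepsilon'-2\zeta$, so the preceding argument bounds the number of iterations. The final policy is $(\varepsilon'+2\zeta)$-stable. □

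### 3.2 Networks of thresholds

A *network* has nodes $1,\ldots,n$. Node $i$ has a threshold $c_i\in\{\frac14,\frac12,\frac34\}$ and two inputs $j(i),k(i)$, which may coincide. Each node is used as an input at most four times, counting multiplicity. For $x\in[0,1]^n$, let

$$f_i(x)\equiv c_i-\tfrac12\big(x_{j(i)}+x_{k(i)}\big).$$

We say that $x$ *solves* the network if, for every $i$,

$$f_i(x)\ge\tfrac18\ \Rightarrow\ x_i\ge\tfrac78,\qquad f_i(x)\le-\tfrac18\ \Rightarrow\ x_i\le\tfrac18.$$

We use the theorem of Deligkas et al. (2022) that the following problem, Pure-Circuit, is PPAD-complete. Each variable is an output of exactly one gate, and cycles are allowed. One must assign values in $\{0,1,\bot\}$ that satisfy two types of gates:

- NOR has two inputs and one output. The output is $1$ if both inputs are $0$, and it is $0$ if some input is $1$.
- PURIFY has one input and two outputs. At least one output is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

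**Lemma 1.** *Solving a network is PPAD-hard.*

*Proof.* Read $x_i\le1/8$ as $0$, $x_i\ge7/8$ as $1$, and other values as $\bot$. A node whose two inputs coincide negates a Boolean input, with any of the three thresholds. A node with threshold $1/4$ implements NOR.

For PURIFY, negate the input at a node $j$. Let the two outputs read only $j$, with thresholds $1/4$ and $3/4$. Both reproduce a Boolean input. Moreover, the first is $0$ if $x_j\ge1/2$, and the second is $1$ if $x_j\le1/2$.

To bound the number of uses, attach to each variable a binary tree of negations of even depth, and let each gate that reads the variable use its own leaf. If the variable is Boolean, all leaves agree with it. A solution of the network therefore satisfies all of the original gates. □

Consider an MDP with *decision states* $1,\ldots,n$, each having actions $0$ and $1$, and with one action at every other state. Identify a policy with $x$, where $x_i=\pi(1|i)$. We say that the action values *simulate* the network with gain $\kappa>0$ if, for all $x$ and $i$,

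$$g_i\equiv Q^\pi(i,1)-Q^\pi(i,0)=\kappa_i\,\big(f_i(x)+e_i\big),\qquad \kappa\le\kappa_i\le\tfrac32\kappa,\quad|e_i|\le\tfrac1{40}.\tag{6}$$

Here $\kappa_i$ and $e_i$ may depend on $x$.

**Lemma 2.** *Under (6), every $(\kappa/80)$-stable policy solves the network.*

*Proof.* If $f_i(x)\ge1/8$, then $g_i\ge\kappa/10$. Stability requires $(1-x_i)g_i\le\kappa/80$, so $x_i\ge7/8$. The other implication is symmetric. □

### 3.3 Where does the hardness come from?

A positive defect gives a state two options that it regards as equal, but that a predecessor can tell apart. The choice of the state can therefore carry a signal. The difficulty is that $D$ may be tiny in comparison with $\|G\|$, so larger effects must cancel. We arrange this by making the number of delays independent of the actions.

**Lemma 3.** *Suppose that $D>0$. From any network, one can construct in polynomial time an MDP that simulates it with gain $\kappa=49D/2500$ and is irreducible under every fully mixed policy.*

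*Proof.* Let $u,\mu_0,\mu_1$ attain (2). The word $u$ is nonempty, since $D>0$. Let $\mu_t\equiv t\mu_1+(1-t)\mu_0$, and define

$$d_m\equiv\mathbb E_{\mu_1}[G(u^m\sigma)]-\mathbb E_{\mu_0}[G(u^m\sigma)],$$

where $u^m$ is $u$ repeated $m$ times. By (2), $d_0=0$, $d_1=D$, and $|d_m|\le D$ for all $m$.

Let $p=1/50$. We first describe an ideal process, which may *finish with* a distribution by drawing the whole remaining stream from it. Besides the decision states, it has a reference state for each threshold $c$.

- Action $0$ at state $i$ finishes with $\mu_0$ with probability $1-p$. Otherwise, it emits $u$ and moves to $j(i)$ or $k(i)$ with equal probability.
- Action $1$ at state $i$ finishes with $\mu_1$ with probability $1-p$. Otherwise, it emits $u$ and moves to the reference state for $c_i$.
- The reference state for $c$ finishes with $\mu_c$ with probability $1-p$. Otherwise, it emits $u$ and returns to itself.

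Fix a policy $x$, and start at state $i$ with action $a$. The process emits exactly $m$ copies of $u$ before finishing with probability $(1-p)p^m$, whatever actions are taken. Given $m$, the rest of the stream has distribution $\mu_{t(m,a)}$ for some $t(m,a)\in[0,1]$. Thus

$$g_i=\sum_{m\ge0}(1-p)p^m\,d_m\,\big(t(m,1)-t(m,0)\big).$$

The term with $m=0$ vanishes. Also, $t(1,1)=c_i$ and $t(1,0)=(x_{j(i)}+x_{k(i)})/2$. Since $\kappa=(1-p)pD$, we obtain

$$|g_i-\kappa f_i(x)|\le p^2D=\kappa/49.\tag{7}$$

We now make the process finite. Approximate the distribution of the first $N$ rewards under each of $\mu_0,\mu_1$ by a rational distribution, within total variation $\zeta$. Instead of finishing, the process emits a word from the corresponding approximation, or mixture of approximations, and moves to a uniformly random decision state.

The two processes can be coupled so that their first $N$ rewards agree with probability at least $1-\zeta$. Each action value at a decision state therefore changes by at most $\omega(N)+\zeta\|G\|$. Choose $N$ and $\zeta$, depending only on $G$, to make this at most $\kappa/500$. Because $1/49+1/250<1/40$, (7) implies (6) with $\kappa_i=\kappa$.

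A random word is emitted by selecting it at the first transition and then following a path of states with one action each. This gives an MDP with $O(n)$ states. Discard those that cannot be reached from a decision state. Every remaining state leads to the uniform restart, which gives irreducibility. □

*Proof of Theorem 1(b).* Since $\kappa/80\ge D/5000$, hardness follows from Lemmas 1–3.

For membership, we use the following form of Brouwer's theorem (Papadimitriou 1994; Etessami and Yannakakis 2010). Let $\Psi$ map a rational polytope into itself, be computable in polynomial time, and have a polynomially bounded Lipschitz constant. Then, for a given rational $\delta>0$, finding a point that $\Psi$ moves by at most $\delta$ in the maximum norm is in PPAD.

Choose a rational-valued $\tilde G$ within $\varepsilon/4$ of $G$ that depends on finitely many rewards. Let $\Psi(\pi)(\cdot|s)$ be the Euclidean projection of $\pi(\cdot|s)+q$ onto the simplex, where $q$ is the vector of action values of $\tilde G$ at $s$. This map has the required properties.

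Write $y=\Psi(\pi)(\cdot|s)$, and suppose that $\|y-\pi(\cdot|s)\|_\infty\le\delta$. The projection inequality gives, for any distribution $y'$,

$$\langle q,y'-y\rangle\le\langle y-\pi(\cdot|s),\,y'-y\rangle\le2\delta.$$

Hence $\langle q,y'-\pi(\cdot|s)\rangle\le(2+\|q\|_1)\delta$. An inverse polynomial $\delta$ makes $\pi$ $(\varepsilon/2)$-stable for $\tilde G$, and thus $\varepsilon$-stable for $G$. □

The same map, with $\delta=0$, shows that a $0$-stable policy exists whenever the action values are continuous in $\pi$. A small perturbation then gives a fully mixed $\varepsilon$-stable policy for any $\varepsilon>0$.

### 3.4 Discount functions

We now compute the defect of $G(\sigma)=\sum_{t\ge0}w_tr_{t+1}$, where $w$ is nonnegative, nonzero, and summable. Any sequence $\xi$ with $|\xi_t|\le1$ is the difference between the mean rewards of two distributions of streams. So (2) becomes

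$$D=\max\Big\{\sum_tw_{t+d}\,\xi_t\ :\ d\ge0,\ \ |\xi_t|\le1,\ \ \sum_tw_t\xi_t=0\Big\}.\tag{8}$$

Here a Bellman equation says that $w_{t+1}=\beta_0w_t$, so $D=0$ exactly when $w$ is geometric. The following proposition makes this quantitative.

**Proposition 1.** *Let $\Delta\equiv\inf_{c\ge0,\,0\le\rho<1}\sum_t|w_t-c\rho^t|$. Then $\Delta/12\le D\le2\Delta$.*

*Proof.* Suppose that $w_t=c\rho^t+e_t$. For feasible $\xi$, the objective in (8) equals

$$\sum_t(w_{t+d}-\rho^dw_t)\xi_t=\sum_t(e_{t+d}-\rho^de_t)\xi_t\le2\|e\|_1,$$

which proves the upper bound.

For the lower bound, let $\bar w_t\equiv(1-q)\sum_{d\ge0}q^dw_{t+d}$. Its total mass is $\sum_tw_t(1-q^{t+1})$. By continuity, some $q\in[1/2,1)$ makes this mass equal to $\|w\|_1/2$. Now put $e\equiv\bar w-w/2$, so that $\sum_te_t=0$.

Substituting $w=2(\bar w-e)$ into $\bar w_t=(1-q)w_t+q\bar w_{t+1}$ gives

$$\bar w_{t+1}=\rho\,\bar w_t+2(1-\rho)e_t,\qquad\rho\equiv2-1/q\in[0,1).$$

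Hence $\sum_t|\bar w_t-\bar w_0\rho^t|\le2\|e\|_1$, and therefore $\Delta\le6\|e\|_1$.

Let $\xi_t=(\operatorname{sgn}e_t-m)/2$, where $m\in[-1,1]$ is the $w$-weighted average of $\operatorname{sgn}e_t$. Then $\xi$ is feasible in (8), and

$$\sum_t\bar w_t\xi_t=\sum_te_t\xi_t=\|e\|_1/2.$$

The left side is an average over $d$ of the objective in (8). Thus $D\ge\|e\|_1/2\ge\Delta/12$. □

For example, truncate the discounted return after $h\ge2$ rewards, with $0<\gamma<1$. Let $m=\lfloor h/2\rfloor$. In (8), take $d=m$, with $\xi_t=\gamma^{h-m}$ for $t<m$, $\xi_t=-1$ for $h-m\le t<h$, and $\xi_t=0$ otherwise. Together with Proposition 1, this gives

$$(1-\gamma^m)\frac{\gamma^h}{1-\gamma}\le D\le\frac{2\gamma^h}{1-\gamma}.$$

When $h\ge1/(1-\gamma)$, the familiar bound on the truncation error is thus, up to constants, the computational threshold.

If $w_0=1\ge w_1$, taking $d=1$ and $\xi=\pm(-w_1,1,0,\ldots)$ gives

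$$D\ge|w_2-w_1^2|.\tag{9}$$

For quasi-hyperbolic discounting, $w=(1,\beta\gamma,\beta\gamma^2,\ldots)$ with $0<\beta<1$, it follows that $\beta(1-\beta)\gamma^2\le D\le2(1-\beta)$.

### 3.5 The three LSTD(λ)s

Let $0<\gamma<1$, $0\le\lambda\le1$, and $T\ge2$. As in least-squares policy iteration (Lagoudakis and Parr 2003), we apply LSTD(λ) to state-action pairs. Let $\boldsymbol\phi_t$ be the indicator vector of $(s_t,a_t)$, and let $\mathbf z_t\equiv\sum_{m=0}^t(\lambda\gamma)^{t-m}\boldsymbol\phi_m$. From a trajectory of length $T$, the methods form the following quantities (Osogami 2020):

$$\mathbf A^{\rm Unc}=\sum_{t=0}^{T-1}\boldsymbol\phi_t\Big(\boldsymbol\phi_t-(1-\lambda)\gamma\sum_{m=1}^{T-t-1}(\lambda\gamma)^{m-1}\boldsymbol\phi_{t+m}\Big)^{\!\top},\qquad\mathbf b=\sum_{t=0}^{T-1}\mathbf z_tr_{t+1},\tag{10}$$

$$\mathbf A^{\rm Boy}=\sum_{t=0}^{T-1}\mathbf z_t(\boldsymbol\phi_t-\gamma\boldsymbol\phi_{t+1})^\top=\mathbf A^{\rm Unc}-\gamma\,\mathbf z_{T-1}\boldsymbol\phi_T^\top.\tag{11}$$

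Each method uses $\mathbf A=\chi\mathbf A^{\rm Unc}+(1-\chi)\mathbf A^{\rm Boy}$. Boyan's has $\chi=0$, Uncorrected has $\chi=1$, and Mixed has $\chi=\lambda$. We consider the limit $\mathbb E[\mathbf A]^{-1}\mathbb E[\mathbf b]$, which is obtained by pooling many independent trajectories.

**Proposition 2.** *Suppose that the policy is fully mixed, its chain is irreducible, and trajectories start from its stationary distribution. Then $\mathbb E[\mathbf A]^{-1}\mathbb E[\mathbf b]$ is $Q^\pi$ for a discount function that depends only on $\gamma,\lambda,\chi,T$. Its defect satisfies*

$$\frac{\chi\lambda\gamma^2}{T^2}\le D\le\frac{2\chi\lambda\gamma^2}{(1-\gamma)^4\,T^2}.$$

*Proof.* Let $\mathbf P$ be the transition matrix of state-action pairs, $\boldsymbol\Xi$ the diagonal matrix of their stationary probabilities, and $\mathbf r$ their mean rewards. We have $\mathbb E[\boldsymbol\phi_t\boldsymbol\phi_{t+m}^\top]=\boldsymbol\Xi\mathbf P^m$ and $\mathbb E[\boldsymbol\phi_tr_{t+1+m}]=\boldsymbol\Xi\mathbf P^m\mathbf r$. Hence $\mathbb E[\mathbf b]=T\boldsymbol\Xi F(\mathbf P)\mathbf r$ and $\mathbb E[\mathbf A]=T\boldsymbol\Xi B(\mathbf P)$, where

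$$F(z)\equiv\sum_{m=0}^{T-1}\Big(1-\frac mT\Big)(\lambda\gamma z)^m,\qquad B(z)\equiv(1-\gamma z)F(z)+\frac{\chi\gamma z}{T}\sum_{m=0}^{T-1}(\lambda\gamma z)^m.$$

By (10)–(11), $B$ has constant term $1$ and otherwise nonpositive coefficients. Also, $B(1)\ge1-\gamma$. So $1/B$ has nonnegative coefficients with sum $1/B(1)$. The limit is therefore $\sum_tw_t\mathbf P^t\mathbf r$, where $\sum_tw_tz^t=F(z)/B(z)$ and $w$ is nonnegative and summable.

Let $\rho\equiv\gamma(1-\chi/T)$. Then $B=(1-\rho z)F+R$, where

$$R(z)\equiv\frac{\chi\gamma z}{T^2}\sum_{m=1}^{T-1}m(\lambda\gamma z)^m.$$

Consequently,

$$\sum_t(\rho^t-w_t)z^t=\frac{R(z)}{(1-\rho z)B(z)}.\tag{12}$$

Comparing coefficients gives $w_0=1$, $w_1=\rho$, and $w_2=\rho^2-\chi\lambda\gamma^2/T^2$. The lower bound follows from (9).

The coefficients of (12) are nonnegative, so setting $z=1$ gives $\Delta\le R(1)/(1-\gamma)^2$. Since $R(1)\le\chi\lambda\gamma^2/((1-\gamma)^2T^2)$, Proposition 1 gives the upper bound. □

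To first order in $1/T$, omitting the correction only lowers the discount factor to $\rho$. The hardness comes from the second-order term. For Uncorrected and Mixed LSTD(λ) with $\lambda>0$, Algorithm 1 converges with a margin of order $1/T^2$, while a sufficiently small constant fraction of that accuracy is PPAD-hard. Boyan's LSTD(λ) has no defect, and neither does any of the methods at $\lambda=0$.

### 3.6 Time limits

Episodes are often started from a fixed distribution and stopped after $T$ steps. Uncorrected LSTD(λ) then treats the time limit as termination. Its values depend on the times at which each state is visited, so they need not come from a fixed return.

For a fully mixed policy, (10) shows that $\mathbb E[\mathbf A^{\rm Unc}]Q=\mathbb E[\mathbf b]$ has the following meaning. For each visited pair, $Q(s,a)$ is the mean of $H_t$ over the visits to $(s,a)$, where

$$H_{T-1}=r_T,\qquad H_t=r_{t+1}+\gamma\big((1-\lambda)Q(s_{t+1},a_{t+1})+\lambda H_{t+1}\big).\tag{13}$$

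These equations are a contraction in the maximum norm. We define stability by (1), using their solution.

**Theorem 2.** *Fix $\lambda\in[0,1]$, a rational $\gamma\in(0,1)$, and $T$ with $\gamma^{T-2}\le1/200$. Given an MDP and a start distribution, it is PPAD-hard to find a fully mixed policy that is $(\gamma/1000)$-stable for the values (13).*

*Proof.* Given a network, start uniformly at its decision states. Add a sink, which is absorbing and gives reward $0$, and a paying state, which gives reward $1$ and moves to the sink.

Action $0$ at state $i$ gives a Bernoulli reward with mean $\gamma/(2(1+c_i/4))$ and moves to the sink. Action $1$ gives reward $0$ and moves to the paying state with probability $1/2$. For each use of $i$ as an input of a node $i'$, it enters with probability $1/8$ a private path of $T-2$ states that leads to $i'$ without reward. The remaining probability goes to the sink.

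The sink has value $0$, and the paying state has value $1$. Because a nonzero reward always leads to the sink, (13) keeps all values in $[0,1]$. Each state of a path is visited at only one time. Backward induction in (13) thus shows that its value equals the mean of its $H_t$, and that the first state of a path has value at most $\gamma^{T-2}$.

State $i$ is visited at time $0$ with probability $1/n$. Its only other visits are at time $T-1$, with probability $m_i/(4n)$, where $m_i\equiv(x_{j(i)}+x_{k(i)})/2$. At time $T-1$, action $1$ has $H_{T-1}=0$. Therefore

$$Q(i,1)=\frac{\gamma(1/2+\zeta_i)}{1+m_i/4},\qquad Q(i,0)=\frac{\gamma/2}{1+c_i/4},$$

where $\zeta_i\in[0,\gamma^{T-2}/2]$ is the contribution of the at most four paths. Subtracting gives (6) with

$$\kappa_i=\frac{\gamma}{8(1+m_i/4)(1+c_i/4)}\in\Big[\frac\gamma{12},\frac\gamma8\Big],\qquad0\le e_i=8\zeta_i\Big(1+\frac{c_i}4\Big)\le5\gamma^{T-2}\le\frac1{40}.$$

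The gain is $\kappa=\gamma/12$, so Lemmas 1 and 2 give the hardness.

For this MDP, the coefficients of the contraction are continuous on $[0,1]^n$. The values and (6) thus extend continuously to all policies, and the required fully mixed policy exists. □

The condition holds, for example, with $\gamma=0.99$ and $T=1000$. Unlike in Proposition 2, a longer time limit does not shrink the accuracy that is hard, and $\lambda=0$ is no exception.

## 4 Behavior of standard updates

We now examine two standard updates directly. *Conservative policy iteration* replaces $\pi$ by $(1-\eta)\pi+\eta\pi^+$, where $\pi^+$ is greedy for $Q^\pi$ and $0\le\eta\le1$ (Kakade and Langford 2002). It reduces to ordinary policy iteration at $\eta=1$. The *exponential update* sets $\pi'(a|s)\propto\pi(a|s)e^{\eta Q^\pi(s,a)}$ with $\eta\ge0$, and is the tabular form of the natural policy gradient (Kakade 2001).

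The step size is common to all states, but may vary arbitrarily between iterations. Our example is a cycle of three negations, in the spirit of Jordan (1993).

**Theorem 3.** *Consider either a return with $D>0$ and $\varepsilon=D/5000$, or the setting of Theorem 2 with $\varepsilon=\gamma/1000$. There are an MDP with three decision states and a nonempty open set of initial policies from which neither update ever produces an $\varepsilon$-stable policy, whatever the step sizes.*

*Proof.* Simulate the network $f_i(x)=1/2-x_{i-1}$, with indices modulo $3$. In both cases, $\varepsilon\le\kappa/80$. Writing $y_i=2x_i-1$, (6) gives

$$|2g_i/\kappa_i+y_{i-1}|\le1/20.\tag{14}$$

These bounds are unchanged if we rotate the indices and exchange the two actions.

An $\varepsilon$-stable policy has $|y_i|<1/5$ for all $i$. Indeed, $y_1\ge1/5$ gives $g_2\le-3\kappa/40$, so stability forces $x_2\le1/6$, or $y_2\le-2/3$. Repeating the argument gives $y_3\ge2/3$ and then $y_1\le-2/3$, which is a contradiction. It therefore suffices to show that some $|y_i|$ is always at least $1/5$.

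For conservative policy iteration, suppose that

$$y_1\ge1/5,\qquad y_2\le1/20,\qquad y_3\le-2/5.\tag{15}$$

As long as $y_3<-1/20$, (14) shows that $y_1$ moves toward $1$ and $y_2$ moves toward $-1$. If this lasts forever, we are done. Otherwise, consider the first iterate with $y_3\ge-1/20$, and let $\theta$ be the product of the factors $1-\eta$ up to that iterate. Then $21/20\ge1-y_3\ge7\theta/5$, so $\theta\le3/4$. At that iterate,

$$y_1\ge1-\tfrac45\theta\ge\tfrac25,\qquad y_2\le-1+\tfrac{21}{20}\theta\le-\tfrac15.$$

Thus $(-y_2,-y_3,-y_1)$ satisfies (15), and the argument repeats.

The exponential update adds $\eta g_i$ to the logit $\ell_i$, where $y_i=\tanh(\ell_i/2)$. Suppose that

$$\ell_1\ge28,\qquad\ell_2\le4,\qquad\ell_3\le-60.\tag{16}$$

As long as $\ell_3<-4$, (14) and $\tanh2>0.95$ give

$$2g_1\ge0.9\kappa,\qquad2g_2\le-0.9\kappa,\qquad2g_3\le1.575\kappa.$$

So $\ell_1$ rises and $\ell_2$ falls, each by at least $4/7$ of any rise of $\ell_3$. At the first iterate with $\ell_3\ge-4$, if there is one, $\ell_3$ has risen by at least $56$. Then $\ell_1\ge60$ and $\ell_2\le-28$, so $(-\ell_2,-\ell_3,-\ell_1)$ satisfies (16). The argument again repeats.

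The open set given by $\ell_1>28$, $\ell_2<0$, and $\ell_3<-60$ satisfies both (15) and (16). □

## 5 Conclusion

For continuous nondecreasing returns over a finite set of rewards, one quantity governs the search for a stationary stable policy. Above a constant multiple of the defect, policy iteration with a margin converges quickly. Below a constant fraction of it, the problem is PPAD-complete. The correction in Boyan's LSTD(λ) thus has a computational role in addition to its statistical one. When the correction is omitted from stationary trajectories, a margin of order $1/T^2$ restores convergence in the tabular limit.

The constants $12$ and $1/5000$ have not been optimized, and the exact threshold remains open. We have also not determined whether the problem stays hard at a constant accuracy when (1) is required only on average over the states.
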